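\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage[standard]{ntheorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newcommand{\Exp}[1]{\mathbb{E}[#1]}
\newcommand{\Prob}[1]{\mathbb{P}(#1)}
\newcommand{\Mspace}{\mathcal{M}_n}
\newcommand{\F}{\mathcal{F}}

\title{\LARGE \bf A Small-Gain Proof of a Corrected Mean-Field Error Bound for Infection Control in a Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the infinite-population strategy of Arabneydi and Aghdam is asymptotically optimal for controlling an infection among $n$ homogeneous users. The users have independent initial states and noises, the transition probabilities and cost are Lipschitz in the infected fraction, and the cost is discounted by $\beta<1$. The proof consists of one variance bound and one triangle inequality between whole trajectories. If $L$ is the Lipschitz constant of the infinite-population dynamics, it gives an explicit error bound of order $n^{-\gamma/2}$ for every $\gamma\in(0,1]$ with $\beta L^\gamma<1$. Convergence therefore needs no stability condition, and the rate $1/\sqrt n$ holds when $\beta L<1$. The original theorem states this rate with the Lipschitz constant of the transition probabilities in place of $L$. An example shows that the rate is false in that form.
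\end{abstract}

\section{Introduction}

Diseases and rumors spread through populations that are often too large to monitor. A network manager may therefore plan for an infinite population, whose infected fraction can be computed rather than measured, and apply the plan to the actual network. The question is how much is lost by doing so.

Arabneydi and Aghdam~\cite{AA19} study this question for $n$ homogeneous users exposed to a persistent infection. Let $k$ and $k^c$ be Lipschitz constants of the transition probabilities and the cost, and let $\beta$ be the discount factor. Their main approximation theorem~\cite[Theorem 3]{AA19} states that if $\beta k<1$, then the cost $J_n(\tilde g)$ of the infinite-population strategy tends to the infinite-population optimum $J^\ast_\infty$, and
\begin{equation}\label{eq:original}
|J_n(\tilde g)-J^\ast_\infty|\leq \frac{k^c}{(1-\beta)(1-\beta k)}\,\mathcal{O}\Big(\frac{1}{\sqrt n}\Big).
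\end{equation}

In the study of upper bounds, the usual method is to estimate the error at each time and then sum. The proof in~\cite{AA19} iterates a one-step inequality that rests on two sampling lemmas from~\cite{AA17}. For a much more general model, Motte and Pham~\cite[Theorem 2.1]{MP22} obtain an algebraic rate with no stability condition. They couple the agents with conditionally independent copies, solve a recursion involving Wasserstein distances, and split the resulting series at the time when the error saturates. Another route compares Bellman operators using the H\"older continuity of the value function~\cite{MP23}; see~\cite{MkP26} for non-exchangeable agents. Bounds of the shape~\eqref{eq:original} also occur in model-based reinforcement learning~\cite{AML18}.

In the study of lower bounds, Yardim, Goldman and He~\cite[Theorem 3.6]{YGH24} construct a discounted mean-field game with six states in which expansive dynamics amplify the sampling noise, so that the approximation error decays more slowly than $1/\sqrt n$.

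This paper replaces the time-by-time analysis with an inequality for a single number, a discounted distance between the finite- and infinite-population trajectories. Let $L$ be the Lipschitz constant of the infinite-population dynamics. The results relate to~\cite[Theorem 3]{AA19} as follows.
\begin{itemize}
\item Its convergence assertion is proved in full, and without the condition $\beta k<1$.
\item Inequality~\eqref{eq:original} is proved with $L$ in place of $k$ whenever $\beta L<1$, the last factor being $1/(2\sqrt n)$. This gives the original statement when $L\leq k$, which the proof in~\cite{AA19} tacitly assumes.
\item The rate $1/\sqrt n$ under $\beta k<1$ alone is not proved here, because it is false.
\end{itemize}

The argument is the residual estimate for a contraction (see~\cite{Palais}), known in control as a small-gain argument~\cite{Zames}, in an exponentially weighted distance of the kind used by Bielecki~\cite{Bielecki}. The splitting of the error into sampling noise and propagated error is that of~\cite{AA19,AA17}. Driving both networks by the same actions is a standard device~\cite{GGL12}, and the critical exponent $\ln(1/\beta)/\ln L$ has the form found in~\cite{MP22}. The simplification comes from the choice of distance: once errors are discounted and raised to a suitable power, any Lipschitz dynamics act as a contraction on trajectories.

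Section~\ref{sec:prob} recalls the model. Section~\ref{sec:theory} contains the main theorem and its proof. Section~\ref{sec:example} gives the counterexample, on which that proof does not depend, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:prob}

\subsection{Notational convention}
We write $\mathbb{N}=\{1,2,\ldots\}$, $\Mspace=\{0,\frac1n,\ldots,1\}$, $x_{1:t}=(x_1,\ldots,x_t)$ and $x^+=\max(x,0)$. A bold letter such as $\mathbf y$ stands for a whole process $(y_t)_{t\in\mathbb{N}}$.

\subsection{Model}
The model is that of~\cite{AA19}. At time $t\in\mathbb{N}$, each of $n$ users is susceptible or infected, and $m_t\in\Mspace$ is the infected fraction. None of the data below depends on $n$.

\subsubsection{\textbf{Resources}} The manager picks an action $u_t$ from a finite set $\mathcal U$.

\subsubsection{\textbf{Infectious process}} The source of infection has a state $z_t$ in a finite set $\mathcal Z$, with a given initial law and transition probabilities $\Prob{z_{t+1}\mid z_t,u_t}$.

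\subsubsection{\textbf{Dynamics of users}} A susceptible user becomes infected with probability $f^0(u_t,m_t,z_t)$, and an infected user recovers with probability $f^1(u_t,m_t,z_t)$. Here $f^0,f^1:\mathcal U\times[0,1]\times\mathcal Z\to[0,1]$.

\subsubsection{\textbf{Per-step cost}} The manager pays $c(u_t,m_t,z_t)$, where $c:\mathcal U\times[0,1]\times\mathcal Z\to[0,\infty)$. A strategy $g$ sets $u_t=g_t(m_{1:t},z_{1:t})$, and for $\beta\in(0,1)$ its cost is
\[
J_n(g)=\mathbb{E}^g\sum_{t=1}^\infty\beta^{t-1}c(u_t,m_t,z_t).
\]
Put $J_n^\ast=\inf_g J_n(g)$.

\subsection{Problem statement}
Let $\F_t$ be the $\sigma$-field generated by the states of the users and of the infectious process up to time $t$, with $\F_0$ trivial. We use Assumptions 1 and 2 of~\cite{AA19}, the first being expressed through conditional laws.

\begin{Assumption}\label{as:ind}
The users are initially infected independently, each with probability $p_1$. Given $\F_t$, the next states of the users and of the infectious process are independent and follow the above transition probabilities.
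\end{Assumption}

\begin{Assumption}\label{as:lip}
For all $u$ and $z$, the functions $f^0$, $f^1$ and $c$ are Lipschitz in $m\in[0,1]$, with constants $k^0$, $k^1$ and $k^c$, respectively.
\end{Assumption}

Set $k=\max(k^0,k^1)$ and
\[
\phi(u,m,z)=(1-m)f^0(u,m,z)+m\big(1-f^1(u,m,z)\big).
\]
The infinite-population network starts at $p_1$ and evolves in $[0,1]$ by
\begin{equation}\label{eq:macro}
p_{t+1}=\phi(u_t,p_t,z_t).
\end{equation}
For any strategy $g$, we run~\eqref{eq:macro} alongside the finite network, with the same $u_t$ and $z_t$, and define
\[
\tilde J(g)=\mathbb{E}^g\sum_{t=1}^\infty\beta^{t-1}c(u_t,p_t,z_t).
\]
If $g$ observes only the infectious process, $\tilde J(g)$ does not depend on $n$. Let $J^\ast_\infty$ be its infimum over such strategies.

\begin{Problem}\label{prob}
Find a strategy $\tilde g$ that observes only the infectious process, and a sequence $\varepsilon(n)\to0$, such that $|J_n(\tilde g)-J^\ast_\infty|\leq\varepsilon(n)$.
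\end{Problem}
This is Problem 2 of~\cite{AA19}.

\section{Theoretical results}\label{sec:theory}

We first recall the strategy proposed in~\cite{AA19}. The Bellman equation
\begin{multline}\label{eq:bellman}
\tilde V(p,z)=\min_{u\in\mathcal U}\Big(c(u,p,z)\\
+\beta\sum_{z'\in\mathcal Z}\Prob{z'\mid z,u}\,\tilde V\big(\phi(u,p,z),z'\big)\Big)
\end{multline}
has a unique bounded solution, since its right-hand side is a $\beta$-contraction in the supremum norm. Fix any minimizer for each $(p,z)$, and let $\tilde g$ play the one for $(p_t,z_t)$. By~\eqref{eq:macro}, this action is a function of $z_{1:t}$. Under any strategy $g$,
\[
\tilde V(p_t,z_t)\leq c(u_t,p_t,z_t)+\beta\,\Exp{\tilde V(p_{t+1},z_{t+1})\mid\F_t},
\]
with equality under $\tilde g$. Taking expectations and summing with weights $\beta^{t-1}$ gives the usual verification relation
\begin{equation}\label{eq:verify}
\tilde J(g)\geq\Exp{\tilde V(p_1,z_1)}=\tilde J(\tilde g)=J^\ast_\infty .
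\end{equation}

Let $L$ be the least common Lipschitz constant of the maps $\phi(u,\cdot,z)$. With $u$ and $z$ suppressed,
\begin{align}
\phi(m)-\phi(p)={}&(1-m)\big(f^0(m)-f^0(p)\big)\nonumber\\
&-m\big(f^1(m)-f^1(p)\big)\nonumber\\
&+(m-p)\big(1-f^0(p)-f^1(p)\big),\label{eq:lip}
\end{align}
so $L\leq1+k$. Since $\beta<1$, it follows that $\beta L^\gamma<1$ for all sufficiently small $\gamma>0$.

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:ind} and~\ref{as:lip} hold. For every $n$ and every $\gamma\in(0,1]$ with $\beta L^\gamma<1$,
\[
|J_n(\tilde g)-J^\ast_\infty|\leq\varepsilon(n):=\frac{k^c\,(4n)^{-\gamma/2}}{(1-\beta)(1-\beta L^\gamma)}.
\]
In particular, $\tilde g$ solves Problem~\ref{prob}. If $\beta L<1$, the choice $\gamma=1$ gives
\begin{equation}\label{eq:corrected}
|J_n(\tilde g)-J^\ast_\infty|\leq\frac{k^c}{(1-\beta)(1-\beta L)}\cdot\frac1{2\sqrt n}.
\end{equation}
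\end{Theorem}

\begin{proof}
Fix any strategy $g$. For $[0,1]$-valued processes, define
\[
d(\mathbf y,\mathbf y')=\mathbb{E}\sum_{t=1}^\infty\beta^{t-1}|y_t-y'_t|^\gamma .
\]
This is finite, and it satisfies the triangle inequality because $\gamma\leq1$.

Put $\bar m_1=p_1$ and $\bar m_{t+1}=\phi(u_t,m_t,z_t)$. Given $\F_{t-1}$, the fraction $m_t$ is an average of $n$ independent Bernoulli variables and has mean $\bar m_t$. Hence
\begin{equation}\label{eq:variance}
\Exp{(m_t-\bar m_t)^2}\leq\frac1{4n},
\end{equation}
and $\mathbb{E}|m_t-\bar m_t|^\gamma\leq(4n)^{-\gamma/2}$ by Jensen's inequality. Since $\bar m_1=p_1$ and $|\bar m_{t+1}-p_{t+1}|\leq L|m_t-p_t|$,
\begin{align}
d(\mathbf m,\mathbf p)&\leq d(\mathbf m,\bar{\mathbf m})+d(\bar{\mathbf m},\mathbf p)\nonumber\\
&\leq\frac{(4n)^{-\gamma/2}}{1-\beta}+\beta L^\gamma d(\mathbf m,\mathbf p).\label{eq:gain}
\end{align}
Move the last term to the left. As $x\leq x^\gamma$ on $[0,1]$,
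\begin{equation}\label{eq:uniform}
|J_n(g)-\tilde J(g)|\leq k^c\,d(\mathbf m,\mathbf p)\leq\varepsilon(n).
\end{equation}
Now take $g=\tilde g$ and use~\eqref{eq:verify}. $\hfill\blacksquare$
\end{proof}

The proof needs no estimate of $|m_t-p_t|$ at any fixed time, so there is no recursion to solve and no horizon to truncate. The same lines cover $\beta L<1$ and $\beta L\geq1$. They use neither a coupling of individual users, nor the finite-population Bellman equation, nor any regularity of $\tilde V$ or $\tilde g$.

\begin{remark}
The proof of~\cite[Theorem 3]{AA19} bounds $|\phi(m)-\phi(p)|$ by $k|m-p|$, which accounts for only the first two terms of~\eqref{eq:lip}. When that bound is valid, that is, when $L\leq k$, the condition $\beta k<1$ and~\eqref{eq:corrected} give~\eqref{eq:original}. It is not valid in general. In Example 1 of~\cite{AA19}, for instance, $k=1$, while $\phi(1,m,4)=2m-m^2$ has slope $2$ at the origin.
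\end{remark}

Because~\eqref{eq:uniform} holds for all strategies, it also covers the finite-population optimum and the quantized strategy of~\cite[Corollary 1]{AA19}. Let $Q$ round to a nearest point of $\Mspace$, and define $\tilde g_n$ in the same way as $\tilde g$, with $Q\circ\phi$ and $Q(p_1)$ in place of $\phi$ and $p_1$.

\begin{Corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{align*}
0\leq J_n(\tilde g)-J_n^\ast&\leq2\varepsilon(n),\\
|J_n(\tilde g_n)-J^\ast_\infty|&\leq\varepsilon(n)+2\varepsilon(n^2).
\end{align*}
\end{Corollary}

\begin{proof}
By~\eqref{eq:verify} and~\eqref{eq:uniform}, every $g$ satisfies $J_n(g)\geq J^\ast_\infty-\varepsilon(n)\geq J_n(\tilde g)-2\varepsilon(n)$. This proves the first claim.

For the second, let $q_1=Q(p_1)$ and $q_{t+1}=Q(\phi(u_t,q_t,z_t))$, and define $J^Q(g)$ as $\tilde J(g)$ with $q_t$ in place of $p_t$. Each squared rounding error is at most $1/(4n^2)$. Using this instead of~\eqref{eq:variance}, the proof of~\eqref{eq:uniform} applied to $\mathbf q$ gives $|J^Q(g)-\tilde J(g)|\leq\varepsilon(n^2)$ for all $g$. The argument for~\eqref{eq:verify} shows that $\tilde g_n$ minimizes $J^Q$, so
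\[
J^\ast_\infty\leq\tilde J(\tilde g_n)\leq J^Q(\tilde g)+\varepsilon(n^2)\leq J^\ast_\infty+2\varepsilon(n^2).
\]
Apply~\eqref{eq:uniform} to $\tilde g_n$. $\hfill\blacksquare$
\end{proof}

\begin{remark}\label{rem:endpoint}
If $\beta L\geq1$, Theorem~\ref{thm:main} allows every positive $\gamma$ below $\gamma^\ast:=\ln(1/\beta)/\ln L$. To reach the endpoint, replace $x^\gamma$ in the definition of $d$ by
\[
\omega(x)=\sum_{j=0}^\infty\beta^j\min(1,L^jx),
\]
a series of the kind estimated in~\cite{MP22}. This function is bounded, nondecreasing, concave and subadditive, and $\beta\omega(Lx)=\omega(x)-x$ on $[0,1]$. Thus~\eqref{eq:gain} becomes
\[
d(\mathbf m,\mathbf p)\leq\frac{\omega(\sigma)}{1-\beta}+d(\mathbf m,\mathbf p)-\mathbb{E}\sum_{t=1}^\infty\beta^{t-1}|m_t-p_t|,
\]
where $\sigma=1/(2\sqrt n)$. Hence $|J_n(\tilde g)-J^\ast_\infty|\leq k^c\omega(\sigma)/(1-\beta)$. Choose the integer $N$ with $1\leq L^N\sigma<L$. Then $\beta^N\leq\sigma^{\gamma^\ast}$ and
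\[
\omega(\sigma)=\sigma\sum_{j=0}^{N-1}(\beta L)^j+\frac{\beta^N}{1-\beta}.
\]
The error is therefore $\mathcal O(n^{-1/2}\ln n)$ if $\beta L=1$, and $\mathcal O(n^{-\gamma^\ast/2})$ if $\beta L>1$.
\end{remark}

\section{Lower bounds: A social network example}\label{sec:example}

Consider a rumor that spreads only when the share of its believers exceeds a threshold. An infinite population that starts at the threshold stays there. A finite population may start slightly above it by chance, and the excess then grows geometrically. The same mechanism is used for games in~\cite{YGH24}.

\textbf{Example 1:} Let $\mathcal U$ and $\mathcal Z$ be singletons, so that $\tilde g$ is the only strategy. For $a\in(0,1)$ and $k\in(0,1]$, set
\[
f^0(m)=k(m-a)^+,\quad f^1=0,\quad c(m)=m,\quad p_1=a,
\]
with independent users as in Assumption~\ref{as:ind}. Assumption~\ref{as:lip} holds with $k^0=k^1=k$ and $k^c=1$. The cost is increasing, and $\beta k<1$ for every $\beta\in(0,1)$. All hypotheses of~\cite[Theorem 3]{AA19} are therefore met. On the other hand, $\phi(m)=m+k(1-m)(m-a)^+$ has Lipschitz constant $L=1+k(1-a)$.

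\begin{Theorem}\label{thm:lower}
In Example 1, suppose that $\beta L\geq1$, and let $\gamma^\ast=\ln(1/\beta)/\ln L$. There is a constant $C>0$ such that, for all sufficiently large $n$,
\[
J_n(\tilde g)-J^\ast_\infty\geq
\begin{cases}
C\,n^{-1/2}\ln n,&\beta L=1,\\
C\,n^{-\gamma^\ast/2},&\beta L>1.
\end{cases}
\]
In both cases $\sqrt n\,(J_n(\tilde g)-J^\ast_\infty)\to\infty$.
\end{Theorem}

\begin{proof}
Let $y_t=(m_t-a)^+$. No user recovers, and no user becomes infected while $m_t\leq a$, so $m_{t+1}-m_t=y_{t+1}-y_t$. Since $p_t=a=\Exp{m_1}$ for all $t$,
\begin{equation}\label{eq:gap}
J_n(\tilde g)-J^\ast_\infty=\sum_{t=1}^\infty\beta^t\big(\Exp{y_{t+1}}-\Exp{y_1}\big).
\end{equation}
Given $\F_t$, the variable $y_{t+1}$ has variance at most $1/(4n)$ and mean
\begin{equation}\label{eq:drift}
y_t+k(1-m_t)y_t=Ly_t-ky_t^2\in[0,Ly_t].
\end{equation}
Thus $\Exp{y_{t+1}^2}\leq L^2\Exp{y_t^2}+1/(4n)$. Together with $\Exp{y_1^2}\leq1/(4n)$, this gives $\Exp{y_t^2}\leq L^{2t}/(4n(L^2-1))$. Taking expectations in~\eqref{eq:drift} and telescoping,
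\[
\frac{\Exp{y_{t+1}}}{L^t}=\Exp{y_1}-k\sum_{s=1}^t\frac{\Exp{y_s^2}}{L^s}\geq\Exp{y_1}-\frac{BL^t}{n},
\]
where $B=kL/(4(L-1)(L^2-1))$.

By the central limit theorem, $\Prob{y_1\geq1/\sqrt n}$ has a positive limit. Hence there is $A>0$ such that $\Exp{y_1}\geq2A/\sqrt n$ for large $n$. Let $T$ be the largest integer with $L^T\leq A\sqrt n/B$; it is positive for large $n$. Then $\Exp{y_{t+1}}\geq AL^t/\sqrt n$ for $1\leq t\leq T$. Since $y_t\geq0$ and $\Exp{y_1}\leq1/(2\sqrt n)$, equation~\eqref{eq:gap} yields
\[
\sqrt n\,\big(J_n(\tilde g)-J^\ast_\infty\big)\geq A\sum_{t=1}^T(\beta L)^t-\frac1{2(1-\beta)}.
\]
If $\beta L=1$, the sum equals $T$, which is asymptotic to $\ln n/(2\ln L)$. If $\beta L>1$, then $\gamma^\ast<1$, and the last term of the sum is
\[
(L^T)^{1-\gamma^\ast}\geq\Big(\frac{A\sqrt n}{BL}\Big)^{1-\gamma^\ast}.
\]
Both bounds follow. $\hfill\blacksquare$
\end{proof}

These lower bounds match the upper bounds of Remark~\ref{rem:endpoint} up to constants. For instance, if $a=1/2$, $k=1$ and $\beta=0.9$, the error has exact order $n^{-0.1299\ldots}$, whereas~\eqref{eq:original} would give $\mathcal O(n^{-1/2})$. Within Example 1, the error is $\mathcal O(1/\sqrt n)$ if and only if $\beta L<1$.

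\section{Conclusions}\label{sec:conc}

For homogeneous users with independent noises and Lipschitz data, the asymptotic optimality of the infinite-population strategy was derived from a variance bound and a small-gain inequality. No stability condition was needed for convergence. The rate $1/\sqrt n$ was obtained under $\beta L<1$, and an example showed that this condition can be replaced neither by $\beta L\leq1$ nor by $\beta k<1$.

Since $L$ is a worst-case constant, the bound may be pessimistic when the controlled trajectory spends little time where the dynamics expand. It would be useful to have an equally short argument that involves only the expansion along that trajectory.

\end{document}
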